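# Minimax estimation of the log-determinant of a covariance matrix when the dispersion of the population eigenvalues is bounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of $\log|\Sigma|$ under squared error from a Wishart matrix with $n$ degrees of freedom, when the dimension $p$ tends to infinity and the population eigenvalues lie in $[1/\kappa,1]$. If $n\ge p$ and $\kappa$ stays away from 1, we show that the minimax risk is asymptotic to the smaller of $2\log(\kappa\log p)$ and the variance of the unbiased estimator. If $p/n\to\gamma\in(1,\infty)$ and $\kappa>1$ is fixed, the minimax risk is $p^{2\omega+o(1)}$, where $\omega$ is an explicit harmonic measure. For $n\ge p$ the bound is attained by an estimator, depending on $\kappa$, whose risk exceeds that of the unbiased estimator at no positive definite $\Sigma$. For $n=p$ and bounded condition number, this reduces the risk from $(2+o(1))\log p$ to $(2+o(1))\log\log p$ with no loss elsewhere.

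**Keywords and phrases**

condition number, differential entropy, generalized variance, harmonic measure, minimax risk, tail minimaxity, zonal polynomial.

## 1 Introduction

Let $X$ be an $n\times p$ matrix with independent $N_p(0,\Sigma)$ rows, so that $W=X'X$ has the Wishart distribution $W_p(n,\Sigma)$. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$. We wish to estimate $\theta=\log|\Sigma|$, or equivalently the entropy of the population, with risk $R(\delta,\Sigma)=E(\delta(W)-\theta)^2$. For $n\ge p$ the unbiased estimator and its constant risk are

$$Y=\log|W|-\sum_{i=1}^pE\log\chi^2_{n-i+1},\qquad \sigma^2=\sum_{i=1}^p\psi'\Big(\frac{n-i+1}2\Big),$$

where $\psi$ is the digamma function. Since $Y$ is best equivariant under the triangular group, it is minimax over all $\Sigma$ (Kiefer (1957)).

Takemura and Sheena (2005) proved that, as the population eigenvalues become infinitely dispersed, the ratios of sample to population eigenvalues become independent $\chi^2_{n-i+1}$ variables. They deduced that regular minimax estimators of $\Sigma$ all agree in this limit. In the same limit our problem becomes a location problem with error variance $\sigma^2$. This raises two questions. How much dispersion makes the risk $\sigma^2$ unavoidable? How much can a minimax estimator gain where the dispersion is smaller?

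The closest earlier work is by Cai, Liang and Zhou (2015). They obtained the sharp risk $2p/n$ for $p/n\to0$. Their lower bound is $2p/n$ for all $p\le n$, and of order $p/n$ for $p>n$ with bounded eigenvalues. Improvements on the usual estimators which use the sample mean were given by Shorrock and Zidek (1976), Misra, Singh and Demchuk (2005) and Mondal and Patra (2026). For smooth trace functionals see Koltchinskii (2024).

In this paper we study

$$\bar R(n,p,\kappa)=\inf_\delta\sup_{\Sigma\in\Theta_\kappa}R(\delta,\Sigma),\qquad \Theta_\kappa=\{\Sigma\mid 1/\kappa\le\lambda_p\le\lambda_1\le1\}.$$

For fixed $\kappa>1$ and $p\to\infty$ our results give

$$\bar R(n,p,\kappa)=\begin{cases}-2\log(1-\gamma)+o(1),& p/n\to\gamma\in(0,1),\\ (2+o(1))\log\log p,& n=p,\\ p^{2\omega(\gamma,\kappa)+o(1)},& p/n\to\gamma\in(1,\infty),\end{cases}$$

with $\omega$ given in (1) below. For $n\ge p$ we also allow $\kappa$ to grow arbitrarily, and we attain $\bar R$ asymptotically by an estimator which is exactly minimax over all $\Sigma$. For $p>n$ we determine only the exponent, and only in the regime displayed.

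Several of our tools have precedents. The duality between approximation and lower bounds for functionals appears in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016), and with complex analysis in Polyanskiy and Wu (2019). Approximation by bounded analytic functions goes back to Walsh (1938). Likelihood ratios of randomly oriented spikes were studied by Onatski, Moreira and Hallin (2013). We use cycle statistics as in Kong and Valiant (2017), and the device of adding noise and extrapolating back, due to Cook and Stefanski (1994).

Section 2 gives the minimax risk and Section 3 constructs the exactly minimax estimator. The proofs are collected in Section 4, with two computations deferred to the Appendices.

## 2 Asymptotic minimax risk

In this section we state two theorems and three lemmas used in their proofs. Limits are taken as $p\to\infty$. The letters $c,C$ denote positive constants which may depend on quantities declared fixed, but not on $n$, $p$ or $\Sigma$.

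**Theorem 1** *Let $n\ge p$, and let $\kappa=\kappa_p$ satisfy $\liminf\kappa>1$. Then*

$$\bar R(n,p,\kappa)=(1+o(1))\min\{\sigma^2,\ 2\log(\kappa\log p)\}.$$

*The same holds for the larger class $\{\Sigma\mid\lambda_1/\lambda_p\le\kappa\}$.*

Note that $\sigma^2=2\log\{n/(n-p+1)\}+O(1)$. Hence for $p/n\to1$ the risk at infinite dispersion is asymptotically unavoidable exactly when $\kappa\log p\ge\{n/(n-p+1)\}^{1-o(1)}$.

For $\gamma,\kappa>1$, let $\omega(\gamma,\kappa)$ be the harmonic measure at $0$ of the slit $[1/\kappa,1]$ in the disc $|z-1|<\sqrt\gamma$. With $r=1-1/\kappa$,

$$\omega(\gamma,\kappa)=\frac{\int_1^{\sqrt\gamma}\{x(x-r)(\gamma-rx)\}^{-1/2}dx}{\int_r^{\sqrt\gamma}\{x(x-r)(\gamma-rx)\}^{-1/2}dx}.\tag{1}$$

Indeed, in the variable $x=1-z$ a primitive of the integrand maps a half-plane onto a rectangle. The slit becomes a side and, by inversion symmetry, the circle becomes the parallel midline. In particular $\omega$ is continuous and $0<\omega<1$.

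**Theorem 2** *Let $p/n\to\gamma\in(1,\infty)$ and fix $\kappa>1$. Then $\bar R(n,p,\kappa)=p^{2\omega(\gamma,\kappa)+o(1)}$.*

For orthogonally invariant laws $P,Q$ on non-negative definite matrices, let $P*Q$ be the law of $A^{1/2}BA^{1/2}$, where $A\sim P$ and $B\sim Q$ are independent. This classical convolution is commutative, because $AB$ and $BA$ have the same eigenvalues. It is associative, because $(A^{1/2}BA^{1/2})^{1/2}$ differs from $A^{1/2}B^{1/2}$ by an orthogonal factor. Write $\mathcal W_n=W_p(n,I)$. If $\Sigma\sim P$, then $W\sim P*\mathcal W_n$.

For $0<b\le1$, let $S_b$ be the law of the *spike* $I-(1-b)uu'$, with $u$ uniform on the unit sphere. For a list $\boldsymbol b=(b_1,\dots,b_N)$ put $S_{\boldsymbol b}=S_{b_1}*\dots*S_{b_N}$. Under $S_{\boldsymbol b}$ we have $\theta=\sum\log b_i$. Below, $(a)_j$ is the rising factorial.

**Lemma 1** *The density of $S_b*\mathcal W_n$ with respect to $\mathcal W_n$ is $L_b=\sum_{j\ge0}(1-b)^j\ell_j$, where $\ell_0=1$, the $\ell_j$ are orthogonal in $L^2(\mathcal W_n)$, and*

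$$\|\ell_j\|_2^2=\frac{(1/2)_j}{j!}\,\frac{(n/2)_j}{(p/2)_j}.$$

**Lemma 2** *Fix $\eta>0$. Suppose that $\boldsymbol b$ has $N$ entries, all in $[1/\kappa',1]$, and $N\kappa'\le p^{1-\eta/2}$. Then for large $p$,*

$$S_{\boldsymbol b}(\Theta_{(1+\eta)\kappa'})\ge1-2\exp(-c\log^2p).$$

**Lemma 3** *Let $P$ be a real polynomial of degree at most $k<n$, and let $\varrho>1$. There is an unbiased estimator of $\operatorname{tr}P(\Sigma)$ whose variance, whenever $\lambda_1\le1$, is at most*

$$2\varrho^2\max_{|z-1|=\varrho}|P'(z)|^2\sum_{j=1}^k\Big(\frac{p+2k}{(n-k)\varrho^2}\Big)^j.$$

## 3 Application to minimax estimation over the whole parameter space

In this section $n\ge p$. A bound on the dispersion is seldom certain, so we want to attain Theorem 1 while keeping the risk at most $\sigma^2$ everywhere. We first construct estimators with small variance and positive bias, and then combine them with $Y$.

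Regard $Y$ as a function of $X$, and let $Z$ be an independent $n\times p$ standard normal matrix. Then

$$Y^{(\epsilon)}=E[Y(X+\sqrt\epsilon Z)\mid X]$$

is unbiased for $\log|\Sigma+\epsilon I|$. We extrapolate to $\epsilon=0$. For fixed $a\ge1/2$ and an integer $k\ge2$, put

$$\varphi_a(x)=\{1-(1+x)^{-a}\}^k,\qquad \Lambda_a=\sum_{l=1}^k(-1)^{l+1}\binom kl\,\mathrm{Gamma}(al),$$

where the gamma laws have unit scale. The signed measure $\Lambda_a$ has mass 1 and Laplace transform $1-\varphi_a$. Define

$$Y_{a,\epsilon}=\int Y^{(\epsilon z)}\Lambda_a(dz)=\theta+D_{a,\epsilon}+N_{a,\epsilon},$$

where $D_{a,\epsilon}$ is the bias and $EN_{a,\epsilon}=0$.

**Lemma 4** *The bias $D=D_{a,\epsilon}$ is positive and increasing in $a$. Furthermore:*

*(i) $0\le\partial D/\partial\log\epsilon\le\min(p,kD)$.*

*(ii) $D\le p(ak\epsilon/\lambda_p)^k$.*

*(iii) If $a\ge1$, $M>1$ and $D\le(\log M)/22$, then $D_{a,\epsilon/M}\le M^{-1/2}\log M$.*

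In the next two lemmas $\operatorname{tr}\Sigma=p$ and $p$ is large. Write

$$F=Y-\theta,\qquad\tau=\operatorname{tr}W/(np),\qquad\xi=\log\tau.$$

**Lemma 5** *We have $Ee^{|F|/(4+\sigma)}\le C$ and $Ee^{\sqrt n|\xi|}\le C$. If $f$ has Lipschitz constant $L$, then $|E[Ff(\xi)]|\le CL/n$.*

**Lemma 6** *Let $\epsilon\le1$ and $J=\pi k^{1/a}/\epsilon$. Fix $q\in[2,\infty)$ with $1/q>1/2-1/(4a)$. Then:*

*(i) $\|N_{a,\epsilon}\|_2^2\le2\log J+C$.*

*(ii) $\|N_{a,\epsilon}\|_q\le C(1+\sigma)$. Also $N_{a,\epsilon}=N'+N''$ with $\|N'\|_q\le C\sqrt{\log J}$ and $\|N''\|_2\le CJ^{-1/2}$.*

*(iii) $\|N_{a,\epsilon\tau}-N_{a,\epsilon}\|_4\le C2^k\sqrt k\,(1+\sigma)n^{-1/2}$.*

We now define the estimator. Fix $\eta\in(0,1)$ and put $t=\log(\kappa\log p)$. If $\sigma^2\le(2+8\eta)t$, take $\delta=Y$. Otherwise let

$$k=\Big\lceil\frac{2\log p}{\eta\log\log p}\Big\rceil,\quad \epsilon_1=\frac1{\kappa(\log p)^{1+\eta}},\quad\epsilon_2=\epsilon_1e^{-\sigma^{3/2}},\quad h=\sigma\log^2\sigma,\quad\beta=2+\frac\eta2.$$

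Let $[x]_h$ denote the projection of $x$ onto $[-h,h]$. Put $Y_1=Y_{1/\eta,\epsilon_1\tau}$, and define $\widetilde Y$ as follows.

- Case I, $\sigma^{3/2}\le\eta t$: let $Y_2=Y_{1/\eta,\epsilon_2\tau}$ and $\widetilde Y=Y_2$.
- Case II, $\sigma^{3/2}>\eta t$: let $Y_2=Y_{1/2,\epsilon_2\tau}$ and $\widetilde Y=Y_2+[Y_1-Y_2]_{\sigma/2}$.

Finally, with $T=Y_1-Y$ and $c_0=\eta/100$, let

$$\delta=Y+w(T)[\widetilde Y-Y]_h-c_0\sigma^2g(T),\qquad w(x)=\Big(\frac h{\max(x,h)}\Big)^\beta,\quad g(x)=\frac{I(x\ge h)}x.\tag{2}$$

The statistic $T$ measures dispersion. The last term in (2) is a tail correction in the spirit of Berger (1976). It gains a risk of order $\sigma^4/T^2$ at large dispersion, which outweighs the loss caused there by the middle term.

**Theorem 3** *Let $n\ge p$ and $\kappa=\kappa_p\ge1$. There are estimators $\delta$, depending on $W$ only through its eigenvalues and satisfying $\delta(sW)=\delta(W)+p\log s$, such that*

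$$R(\delta,\Sigma)\le\sigma^2\quad\text{for every positive definite }\Sigma,$$

$$\sup\{R(\delta,\Sigma)\mid\operatorname{tr}\Sigma\le\kappa p\lambda_p\}\le(2+o(1))\log(\kappa\log p).$$

*For large $p$ they are given by the construction above, with $\eta\to0$ sufficiently slowly.*

Taking $\kappa_p=\log\log p$ gives an estimator which needs no knowledge of a fixed bound.

**Corollary 1** *Let $n=p$, so that $\sigma^2\sim2\log p$. There is a single sequence of estimators whose risk is everywhere at most $\sigma^2$, and whose maximum risk on $\{\lambda_1/\lambda_p\le\kappa\}$ is $(2+o(1))\log\log p$ for every fixed $\kappa>1$. No estimator achieves a smaller constant.*

## 4 Proofs

**Proof of Lemma 1**

For independent uniform unit vectors $u,u_*$, a Gaussian integral gives

$$\langle L_b,L_{b_*}\rangle=E\{1-(1-b)(1-b_*)(u'u_*)^2\}^{-n/2}=\sum_ja_j(1-b)^j(1-b_*)^j,$$

where $a_j$ is the stated value of $\|\ell_j\|_2^2$. Thus $(a_j^{1/2}(1-b)^j)_j\mapsto L_b$ extends to a linear isometry. These sequences span a dense subspace of the square summable sequences. Take $\ell_j$ to be $a_j^{1/2}$ times the image of the $j$th unit vector. ∎

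**Proof of Lemma 2**

Realize $\Sigma$ as $AA'$, where $A$ is the ordered product of the square roots of independent spikes with directions $u_1,\dots,u_N$. Clearly $\lambda_1\le1$. Let $U=(u_1,\dots,u_N)$ and $B=\operatorname{diag}(b_i^{-1/2}-1)$, and let $L$ be the strictly lower triangular part of $U'U$. Applying the inverse factors successively gives

$$A^{-1}=I+U(I-BL)^{-1}BU'.$$

Outside an event of probability $2\exp(-c\log^2p)$, all singular values of $U$ are within $C(\sqrt N+\log p)/\sqrt p$ of 1 (Vershynin (2012), Theorem 5.58). Splitting $L$ into dyadic blocks gives $\|L\|\le\log_2(2N)\|U'U-I\|$. Since $\|B\|\le\sqrt{\kappa'}-1$, we get $\|BL\|\to0$ and $\|A^{-1}\|\le(1+o(1))\sqrt{\kappa'}$. ∎

**Proof of Lemma 3**

Let $x_1',\dots,x_n'$ be the rows of $X$. Estimate $\operatorname{tr}\Sigma^j$ by the average of $\operatorname{tr}(x_{i_1}x_{i_1}'\cdots x_{i_j}x_{i_j}')$ over distinct indices, and combine these linearly. We may take $\Sigma$ diagonal. Put $H_i=\Sigma^{-1/2}x_ix_i'\Sigma^{-1/2}-I$, and let $U_j(A)$ be the average of $\operatorname{tr}(AH_{i_1}\cdots AH_{i_j})$ over distinct indices.

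By the resolvent expansion, the term of degree $j\ge1$ in $H$ of $\operatorname{tr}P(\Sigma+\Sigma^{1/2}H\Sigma^{1/2})$ is

$$\frac1{2\pi ij}\oint_{|z-1|=\varrho}P'(z)\operatorname{tr}\{(A_zH)^j\}\,dz,\qquad A_z=\Sigma(zI-\Sigma)^{-1}.$$

The $j$th term of the orthogonal Hoeffding decomposition of the estimator is the same integral with $U_j(A_z)$ in place of the trace.

On the contour $|z-\lambda_i|\ge\varrho-1+\lambda_i\ge\varrho\lambda_i$, so the entries of $A_z$ have modulus at most $1/\varrho$. All covariances between entries of $H_1$ are non-negative. Expanding the square therefore gives

$$E|U_j(A_z)|^2\le\varrho^{-2j}EU_j(I)^2\le2j\Big(\frac{p+2k}{(n-k)\varrho^2}\Big)^j,$$

where the last step is (15) of Appendix A. Apply Minkowski's inequality and sum over $j$. Conditioning on $W$ can only decrease the variance. ∎

**Proof of Theorem 1**

The upper bounds follow from Theorem 3. For the lower bound we pass to a subsequence with $p/n\to\gamma\in[0,1]$. We use the van Trees inequality (Gill and Levit (1995)): if a parameter ranges over an interval of length $l$ with Fisher information at most $\mathcal I$, its quadratic Bayes risk under the squared cosine prior is at least $(\mathcal I+4\pi^2/l^2)^{-1}$.

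If $\gamma=0$, take $\Sigma=e^{\theta/p}I$. Then $\mathcal I=n/(2p)$ and $l=p\log\kappa$, which gives the bound $(1+o(1))2p/n\sim\sigma^2$. From now on $\gamma>0$.

*Step 1. Factorization of the Wishart law.* Let $\beta_j$ have the $\mathrm{Beta}(j/2,p/2)$ law, and let $B_j$ be the mixture of $S_b$ over $b\sim\beta_j$. Put $\nu=n-p+1$. If $V\sim\mathcal W_n$ and $x\sim N_p(0,I)$ are independent, then $y=(V+xx')^{-1/2}x$ is spherical and independent of $V+xx'$, with $1-y'y\sim\beta_\nu$. Hence $\mathcal W_n=B_\nu*\mathcal W_{n+1}$, and by iteration

$$\mathcal W_n=B_\nu*B_{\nu+1}*\dots*B_{j-1}*\mathcal W_{j+p-1}.\tag{3}$$

The laws of $\beta_j$ form an exponential family with natural parameter $j/2$ and statistic $\log\beta_j$. The variance of this statistic is

$$v_j=\psi'(j/2)-\psi'((j+p)/2)\sim2\{1/j-1/(j+p)\},$$

as $j\to\infty$, uniformly in $p$.

Fix a small $\eta>0$, such that $\kappa'=\kappa/(1+\eta)$ stays away from 1. Choose $j_0,b_*,\varrho$ as follows.

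- If $\gamma<1$, put $j_0=\nu$, and fix $b_*,\varrho$ with $\gamma<1-b_*<\varrho<\sqrt\gamma$.
- If $\gamma=1$, put $J=\min(p/\nu,\kappa\log p)^{1-\eta}$, $j_0=\lceil p/J\rceil$, $b_*=1/(2J)$ and $\varrho=1-1/(4J)$.

In both cases $j_0\ge\max(\nu,p^\eta)$. Let $m=\lceil\log^2p\rceil$, $j_m=\lceil p/\eta\rceil$ and $v=\sum_{j_0\le j<j_m}v_j$. Then $v=\sigma^2-2\log(1+\eta)+o(1)$ in the first case, and $v\sim2\log J$ in the second. Since $\eta$ is arbitrary, it suffices to prove $\bar R\ge(1-o(1))v$.

We have $c\le v\le C\log p$ and $v_j\le Cp^{-\eta}$ for $j\ge j_0$. So we can divide $[j_0,j_m)$ into integer intervals $[j_{l-1},j_l)$, $1\le l\le m$, on each of which the sum $v^{(l)}$ of the $v_j$ is at most $2v/m=o(1)$.

*Step 2. A prior with few spikes.* Fix a large $A$, and then an integer $M$ with $A/(M\sqrt v)\le1$ for large $p$. Draw $s$ from the squared cosine prior on $[0,A/(M\sqrt v)]$, and then independent Bernoulli$(s)$ variables $e_1,\dots,e_m$. For each $l$, put into a list $\boldsymbol b$ independent variables $\beta_j$ with indices

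$$j\in[j_{l-1},j_{l-1}+M)\ \text{ if }e_l=0,\qquad j\in[j_l,j_l+M)\ \text{ if }e_l=1.$$

Draw $\Sigma\sim S_{\boldsymbol b}$. The list has $mM$ entries. By Chebyshev's inequality for their logarithms, all of them exceed $b_*$ with probability tending to 1.

Changing $e_l$ from 0 to 1 increases the mean of $\theta$ by

$$\sum_{j_{l-1}\le j<j_l}(E\log\beta_{j+M}-E\log\beta_j)=(1+o(1))Mv^{(l)}/2.$$

Thus $\bar\theta=E[\theta\mid s]$ is affine in $s$ with slope $(1+o(1))Mv/2$, and

$$E(\theta-\bar\theta)^2\le Cmp^{-\eta}+Cv^2/m=o(v).\tag{4}$$

Join the $M$ indices chosen for $l$ to the indices $[j_{l-1},j_l)$ occurring in (3). Counted with multiplicity, their union is

$$[j_{l-1},j_{l-1}+M)\ \uplus\ [j_{l-1}+Me_l,\ j_l+Me_l).$$

The first part does not depend on $e_l$. By commutativity, the law of $W$ given $(e_l)$ is therefore obtained by a fixed randomization from independent observations $\beta_{j+Me_l}$, $j_{l-1}\le j<j_l$, $1\le l\le m$.

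Let $f_0,f_1$ be the two possible densities of the $l$th block of these observations. By the exponential family form, each of the two chi-squared divergences between them equals $\exp\{(1+o(1))M^2v^{(l)}/4\}-1$. By convexity, the information $\int(f_1-f_0)^2/\{(1-s)f_0+sf_1\}$ is at most the larger divergence. So the total information about $s$ is at most $(1+o(1))M^2v/4$. By the van Trees inequality every estimator, randomized or not, satisfies

$$E(\delta-\bar\theta)^2\ge(1-o(1))\,v/(1+16\pi^2/A^2).$$

We need this for a bounded loss. Let $\alpha=A^{-3}$ and $\mathcal L(x)=(1-e^{-\alpha x^2})/\alpha\le x^2$. Projecting $\delta$ onto the range of $\bar\theta$ decreases $|\delta-\bar\theta|$ and makes it at most $A\sqrt v$. Also $\mathcal L(x)\ge(1-1/A)x^2$ for $|x|\le A$, and $\mathcal L$ is Lipschitz. With (4) we obtain, uniformly in $\delta$,

$$E\mathcal L\Big(\frac{\delta-\theta}{\sqrt v}\Big)\ge\frac{1-1/A}{1+16\pi^2/A^2}-o(1).\tag{5}$$

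If $b_*\ge1/\kappa'$, Lemma 2 applied with $1/b_*$ shows that $\Sigma\in\Theta_\kappa$ with probability tending to 1. Then $\bar R/v$ is at least the right side of (5), and we let $A\to\infty$.

*Step 3. Removal of the small spikes.* Suppose $b_*<1/\kappa'$. Then $\kappa$, and $J$ when $\gamma=1$, are at most $(\log p)^C$. In both cases

$$(1-n\varrho^2/p)^{-1}\le(\log p)^C,\qquad\kappa'(\varrho-1+b_*)\ge c(\log p)^{\eta-1}.\tag{6}$$

For an estimator $\delta$ and a list $\boldsymbol c$, let $H(\boldsymbol c)=E\exp\{-\alpha(\delta-\theta)^2/v\}$ under $\Sigma\sim S_{\boldsymbol c}$. With independent $V\sim\mathcal W_n$ and $\Sigma_0\sim S_{\boldsymbol c}$,

$$H(\boldsymbol c,z)=E\big[L_z(V)\exp\{-\alpha(\delta(\Sigma_0^{1/2}V\Sigma_0^{1/2})-\log|\Sigma_0|-\log z)^2/v\}\big].$$

Lemma 1 gives $\|\ell_j\|_2^2\le(n/p)^j$. Hence this function of $z$ is holomorphic on $|z-1|\le\varrho$, and by (6) it is bounded there by $(\log p)^C$, uniformly in $\boldsymbol c$ and $\delta$.

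Put $\zeta=(1-z)/\varrho$ and $\zeta_0=(1-1/\kappa')/\varrho$, and map the disc onto the unit disc by $y=(\zeta-\zeta_0)/(1-\zeta_0\zeta)$. The interval $[1/\kappa',1]$ goes to $[-\zeta_0,0]$. The interval $[b_*,1/\kappa']$ goes to $[0,y_*]$, where

$$1-y_*\ge\frac{\varrho-1+b_*}{\varrho-1+1/\kappa'}\ge c(\log p)^{\eta-1}.$$

Let $K=\lfloor\log p/(\log\log p)^2\rfloor$, and let $z_i\in[1/\kappa',1]$ correspond to $y=-i/K^2$, $1\le i\le K$. Interpolate by a polynomial in $y$ at these nodes. For $b\in[b_*,1/\kappa']$, Hermite's remainder formula gives

$$\Big|H(\boldsymbol c,b)-\sum_ia_i(b)H(\boldsymbol c,z_i)\Big|\le\frac{(\log p)^C(y_*+1/K)^K}{(1-y_*)(1-1/K)^K}\le\exp\{-(\log p)^{\eta/2}\}.\tag{7}$$

The Lagrange coefficients satisfy $\sum a_i(b)=1$ and $\sum|a_i(b)|\le K(2K^2)^K=p^{o(1)}$.

Let $\boldsymbol z$ be a list in which the $z_i$ have independent multiplicities, uniform on $\{1,\dots,\lceil\sqrt p\rceil\}$. Adding one copy of $z_i$ changes its law by at most $p^{-1/2}$ in total variation. Together with (7), this gives

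$$|EH(\boldsymbol z,\boldsymbol c,b)-EH(\boldsymbol z,\boldsymbol c)|=o(1/m),$$

uniformly in $\boldsymbol c$, $\delta$ and $b\in[b_*,1/\kappa']$.

Take $\boldsymbol z$ independent of the list $\boldsymbol b$ of Step 2, and let $\boldsymbol b^+$ consist of the entries of $\boldsymbol b$ which are at least $1/\kappa'$. Removing the other entries one at a time, and then using Lemma 2, we get

$$\frac{1-EH(\boldsymbol z,\boldsymbol b)}\alpha=\frac{1-EH(\boldsymbol z,\boldsymbol b^+)}\alpha+o(1)\le\frac1v\sup_{\Theta_\kappa}R(\delta,\Sigma)+o(1).$$

The left side equals the left side of (5) for the randomized estimator $\delta(\Sigma_0^{1/2}W\Sigma_0^{1/2})-\log|\Sigma_0|$, with $\Sigma_0\sim S_{\boldsymbol z}$. Letting $A\to\infty$ completes the proof. ∎

**Proof of Theorem 2**

For $\varrho>1$, let $\Phi$ map $\{|z-1|<\varrho\}\setminus[1/\kappa,1]$ conformally onto an annulus $1<|\Phi|<e^V$, the circle going to $|\Phi|=1$. It extends continuously to the circle and to both banks of the slit. By symmetry we can take $\Phi(\bar z)=\overline{\Phi(z)}$, with $\Phi$ positive on $(1-\varrho,1/\kappa)$. Being injective, it is increasing there. Moreover $\Phi(0)=\exp\{V\omega(\varrho^2,\kappa)\}$.

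*Upper bound.* Fix $\sqrt\gamma<\varrho_2<\varrho_1<\varrho$, write $\omega=\omega(\varrho^2,\kappa)$, and fix $0<\eta<1-\omega$. With $K=\lceil(\log p)/V\rceil$, the function

$$G(z)=\log(z-1+\varrho)-\int_{1-\varrho}^0\frac{\Phi(x)^K\Phi(z)^{-K}-1}{x-z}\,dx$$

is holomorphic in the slit disc. Off the negative axis,

$$G(z)=\log z-\Phi(z)^{-K}\int_{1-\varrho}^0\frac{\Phi(x)^K}{x-z}\,dx.\tag{8}$$

Define

$$f(y)=\frac1{2\pi i}\oint_{|z-1|=\varrho_1}\frac{G(z)}{z-y}\,dz.$$

We have $|\Phi(x)/\Phi(z)|^K\le Cp^\omega$, and $|x-z|^{-1}$ is integrable over the product of the segment and the contour. Hence the $j$th Taylor coefficient of $f$ at 1, which is real, has modulus at most $Cp^\omega\varrho_1^{-j}$.

For $y\in[1/\kappa,1]$, shrink the contour to $|\Phi|=e^{(1-\eta)V}$. This curve neither meets nor encloses a point of $(-\infty,0]$. By (8), $|f(y)-\log y|\le Cp^{\omega-1+\eta}$.

Let $P$ be the Taylor polynomial of $f$ at 1 of degree $\lceil\log p/\log\varrho_1\rceil$. Then $|\operatorname{tr}P(\Sigma)-\theta|\le Cp^{\omega+\eta}$ on $\Theta_\kappa$, and $|P'|\le Cp^\omega$ on $|z-1|=\varrho_2$. Lemma 3 yields $\bar R\le Cp^{2\omega+2\eta}$. Let $\eta\downarrow0$ and $\varrho\downarrow\sqrt\gamma$.

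*Lower bound.* Fix $1<\varrho<\sqrt\gamma$ and a small $\eta>0$. Define $\Phi$ with $\kappa'=\kappa/(1+\eta)$ in place of $\kappa$, and let $K=\lfloor(1-\eta)(\log p)/V\rfloor$. On $[1/\kappa',1]$ put

$$\mu(dx)=-\pi^{-1}\operatorname{Im}\{\Phi(x+i0)^K\}\,dx.$$

Its total variation is at most $p^{1-\eta}$. For $f$ holomorphic near the slit, $\int f\,d\mu=(2\pi i)^{-1}\oint f\Phi^Kdz$ around the slit. Move the contour to the outer circle, going round the cut $[1-\varrho,0]$ when $f=\log$. This gives

$$\Big|\int(1-x)^jd\mu\Big|\le\varrho^{j+1},\qquad\Big|\int\log x\,d\mu\Big|\ge\int_{1-\varrho}^0\Phi(x)^Kdx-C\ge p^{(1-\eta)\omega(\varrho^2,\kappa')-o(1)}.\tag{9}$$

In Lemma 1 we now have $\|\ell_j\|_2^2\le\min\{1,((n+2j)/p)^j\}$. Use (9) for $j\le\sqrt p$, and the bound $|\int(1-x)^jd\mu|\le p(1-1/\kappa)^j$ for larger $j$. It follows that

$$\Big\|\int(L_x-1)\,\mu(dx)\Big\|_2\le C.\tag{10}$$

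Let $\delta$ be any estimator. We may assume $-p\log\kappa\le\delta\le0$. Let $B(\boldsymbol c)$ and $Q(\boldsymbol c)$ be the first and second moments of $\delta-\theta$ under $\Sigma\sim S_{\boldsymbol c}$. Representing an additional spike by the factor $L_x$, as in Step 3 above, we get from (10)

$$\Big|\int\{B(\boldsymbol c,x)-B(\boldsymbol c)\}\mu(dx)+\int\log x\,d\mu\Big|\le CQ(\boldsymbol c)^{1/2}.$$

For $0\le s\le1$, let $\boldsymbol c$ be a Poisson process of intensity $|\mu|+s\mu$ under $E_s$. For a list of $N$ entries, $|\delta-\theta|\le(p+N)\log\kappa$. We may therefore differentiate the Poisson series termwise:

$$\frac d{ds}E_sB(\boldsymbol c)=E_s\int\{B(\boldsymbol c,x)-B(\boldsymbol c)\}\mu(dx).$$

Integrating over $s$ and using $B^2\le Q$, we find $|\int\log x\,d\mu|\le C\sup_s(E_sQ)^{1/2}$. Lemma 2 and the Poisson tail bound give $E_sQ\le\sup_{\Theta_\kappa}R(\delta,\Sigma)+o(1)$. Now use (9), and let $\eta\downarrow0$ and $\varrho\uparrow\sqrt\gamma$. ∎

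**Proof of Lemma 4**

Write $\varphi=\varphi_a$. Frullani's formula gives

$$D=\sum_id(\lambda_i/\epsilon),\qquad d(u)=\int_0^\infty e^{-ux}\varphi(x)\frac{dx}x=\int_0^\infty e^{-x}\varphi(x/u)\frac{dx}x.$$

Positivity and monotonicity follow. Part (i) follows from $\varphi\le1$ and $0\le x\varphi'\le k\varphi$. Part (ii) follows from $\varphi(x)\le(ax)^k$.

For (iii), put $x_1=k^{1/a}-1$. Since $a\ge1$, we have $x\varphi'/\varphi\ge k(1+x)^{-a}$, so $\varphi(x)/x$ increases on $(0,x_1]$. In particular $\varphi(x)\le x/x_1$ for all $x$. Also $\varphi\ge1/4$ on $[x_1,\infty)$. With $v=ux_1$,

$$d(u)\ge\frac14\int_v^\infty e^{-x}\frac{dx}x\ge\max\Big\{\frac{e^{-v}}{4(1+v)},\ \frac{\log(1/v)}{4e}\Big\}.$$

As $8e<22$, the hypothesis forces $v\ge M^{-1/2}$ for each $u=\lambda_i/\epsilon$. Splitting the integral at $x_1$,

$$d(Mu)=\int_0^\infty e^{-ux}\varphi(x/M)\frac{dx}x\le\frac{d(u)}M+\frac{e^{-v}}{Mv}\le\frac{5+4/v}Md(u)\le\frac{9\,d(u)}{\sqrt M}.$$

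Sum over $i$. ∎

In the remaining proofs we take $\Sigma$ diagonal with trace $p$, as invariance permits. We write $X=G\Sigma^{1/2}$ and $V=G'G=(v_{ij})$.

**Proof of Lemma 5**

The variable $F$ is a centered sum of independent $\log\chi^2_{n-i+1}$ variables. Since $\psi'(x/2)\le4\psi'(x)$, we have $\log Ee^{sF}\le2s^2\sigma^2$ for $|s|\le1/4$. This proves the first claim.

Next, $\tau$ is a convex combination of the $v_{ii}/n$. Hence $E\tau^{\pm\sqrt n}\le E(\chi_n^2/n)^{\pm\sqrt n}\le C$.

The correlation matrix of $V$ is independent of its diagonal, so

$$E[F\mid v_{11},\dots,v_{pp}]=\sum_i(\log v_{ii}-E\log v_{ii})=\frac{\operatorname{tr}V-np}n+r,\qquad\|r\|_2\le\frac{C\sqrt p}n.$$

Integration by parts gives $E[(\operatorname{tr}V-np)f(\xi)]=2Ef'(\xi)$. Since $Er=0$, we also have $|E[rf(\xi)]|\le L\|r\|_2\|\xi\|_2\le CL/n$. ∎

**Proof of Lemma 6**

By Mehler's formula, $Y^{(\epsilon)}=\log|\Sigma+\epsilon I|+\mathcal T_\epsilon F$. Here $\mathcal T_\epsilon$ applies the Ornstein–Uhlenbeck semigroup to the $i$th column of $G$ for time $\frac12\log(1+\epsilon/\lambda_i)$, for each $i$. Thus

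$$N_{a,\epsilon}=\mathcal MF,\qquad\mathcal M=\int\mathcal T_{\epsilon z}\Lambda_a(dz).$$

Since $F$ is even in each column, its Hermite expansion is $F=\sum_{\boldsymbol m}F_{\boldsymbol m}$, where $F_{\boldsymbol m}$ has degree $2m_i$ in column $i$. The operator $\mathcal T_\epsilon$ multiplies $F_{\boldsymbol m}$ by

$$\prod_i(1+\epsilon/\lambda_i)^{-m_i}=Ee^{-\epsilon\Gamma},\qquad\Gamma=\sum_ig_i/\lambda_i,$$

with independent $g_i\sim\mathrm{Gamma}(m_i)$. So $\mathcal M$ multiplies it by $E[1-\varphi_a(\epsilon\Gamma)]\in[0,1]$.

(i) We have $1-\varphi_a(x)\le\min(1,kx^{-a})\le(k^{1/a}/x)^{1/2}$. Let $j=\sum m_i$ and $\bar g=\sum g_i$. By the Cauchy–Schwarz inequality, $\Gamma^{-1}\le\bar g^{-2}\sum\lambda_ig_i$. The variable $\bar g$ is independent of $(g_i/\bar g)_i$, and $E\bar g^{-1/2}\le(\pi/j)^{1/2}$. Hence the squared multiplier is at most $Jj^{-2}\sum\lambda_im_i$.

The norm $\|F_{\boldsymbol m}\|_2$ is symmetric in $\boldsymbol m$, and $\sum\lambda_i=p$. By (16) of Appendix A,

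$$\sum_{|\boldsymbol m|=j}\|\mathcal MF_{\boldsymbol m}\|_2^2\le\frac2j\min\Big(1,\frac Jj\Big).\tag{11}$$

Summing over $j$ proves (i).

(ii) Appendix B shows that $\mathcal M$ has norm at most $C$ on $L^q$. With Lemma 5 this gives the first bound.

Delete $r=\lfloor p/J^4\rfloor$ columns of $G$, and let $F'$ be the conditional expectation of $F$ given the others. It is the centered log-determinant of the Gram matrix of those columns, and its variance is at most $2\log\{p/(r+1)\}+C\le8\log J+C$. As in Lemma 5, $\|F'\|_q\le C\sqrt{\log J}$. Put $N'=\mathcal MF'$ and $N''=\mathcal M(F-F')$.

The function $F-F'$ consists of those $F_{\boldsymbol m}$ which involve a deleted column. For a random choice of columns, a given $F_{\boldsymbol m}$ does so with probability at most $\min(1,jr/p)\le(jr/p)^{1/2}$. By (11), some choice therefore gives $\|N''\|_2^2\le CJ(r/p)^{1/2}\le C/J$.

(iii) Differentiating the gamma densities in their scale gives

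$$\|\partial_yN_{a,\epsilon e^y}\|_8\le2^k\sqrt{ak}\,\|F\|_8.$$

By the inequalities of Minkowski and Hölder, the norm in (iii) is at most this quantity times $\int P(|\xi|\ge|y|)^{1/8}dy$. By Lemma 5 the integral is at most $Cn^{-1/2}$. ∎

**Proof of Theorem 3**

The invariance properties are clear from the construction. It suffices to show that, for fixed $\eta$ and large $p$, the risk is at most $\sigma^2$ everywhere and at most $(2+8\eta)t$ when $\lambda_p\ge1/\kappa$. A diagonal choice of $\eta$, with $\delta=Y$ for small $p$, then gives the theorem.

We may assume $\sigma^2>(2+8\eta)t$. Then $\sigma\to\infty$, while $\sigma^2\le2\log p+C$, $k/\eta\le\log p$ and $2^k=p^{o(1)}$. All estimates below are uniform in $\Sigma$. Put $q=2+\eta$ and $c_1=\eta/10$.

*Step 1. The preliminary estimators.* Write $Y_i=\theta+\widehat D_i+\widehat N_i$, where the bias and noise functions are evaluated at $\epsilon_i\tau$. Let $D_i$ be the bias at $\epsilon_i$, and put $D=D_1$. Lemma 4(i) and Lemma 5 give $\|\widehat D_i\|_q\le CD_i$. The error in Lemma 6(iii) is $o(1)$. Therefore

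$$\|\widehat N_i\|_q\le C\sigma,\qquad\|\widehat N_1\|_2^2\le(2+4\eta)t+C\le(1-c_1)\sigma^2.$$

Similarly, $\|\widehat N_2\|_2^2$ is at most $(2+6\eta)t+C$ in Case I, and at most $C\sigma^{3/2}$ in Case II.

If $D\le\sigma^{3/2}/22$, then $D_2=o(1)$ by Lemma 4(iii) and monotonicity in $a$. In both cases it follows that

$$\|\widetilde Y-\theta\|_2^2\le(1-c_1)\sigma^2,\quad\|\widetilde Y-\theta\|_q\le C\sigma\qquad\text{if }D\le\sigma^{3/2}/22.\tag{12}$$

*Step 2. The risk for $\lambda_p\ge1/\kappa$.* Here $D_2\le D\le1/p$ by Lemma 4. In Case II,

$$|\widetilde Y-\theta|\le|Y_1-\theta|+(|Y_2-\theta|-\sigma/2)_+.$$

Lemma 6(ii) with $a=1/2$ and exponent 10 gives $E(|N'|-\sigma/2)_+^2\le C\sigma^{15/2-8}\to0$ and $\|N''\|_2\to0$. So the last term is $o(1)$ in $L^2$. In both cases $\|\widetilde Y-\theta\|_2^2\le(2+7\eta)t$.

Outside $\mathcal B=\{T\ge h\}\cup\{|\widetilde Y-Y|>h\}$ we have $\delta=\widetilde Y$. Moreover,

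$$|\delta-\theta|\le|\widetilde Y-\theta|+(|F|+\sigma)I(\mathcal B).$$

Chebyshev's inequality and Lemma 5 give $P(\mathcal B)\le Ct/h^2$. Splitting at $|F|=10\sigma\log\sigma$,

$$E[(|F|+\sigma)^2;\mathcal B]\le C\sigma^2(\log\sigma)^2\,t/h^2+o(1)=o(t).$$

Thus $R(\delta,\Sigma)\le(2+8\eta)t$.

*Step 3. The risk for arbitrary $\Sigma$.* Put $Q=[\widetilde Y-Y]_h$ and $\Delta=2FQ+Q^2+2c_0\sigma^2$. Since $w\le1$ and $|Q|g\le1$,

$$R(\delta,\Sigma)-\sigma^2\le I_1+I_2,$$

where

$$I_1=E[w(T)\Delta],\qquad I_2=c_0^2\sigma^4Eg(T)^2-2c_0\sigma^2E[Fg(T)].$$

Write $T=\widehat D_1+U$ with $U=\widehat N_1-F$, and let $\bar D=\max(D,h)$. For a small fixed $\eta'<1/2$, let

$$\mathcal E=\{|\widehat D_1-D|+|U|>\eta'\bar D\}.$$

By Lemma 4(i), the inequality $|\widehat D_1-D|>\eta'\bar D/2$ requires $|\xi|\ge c\max(\bar D/p,1/k)$, and hence $\sqrt n|\xi|\ge c\bar D^{1/4}$. Lemma 5 and $\|U\|_q\le C\sigma$ now give

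$$P(\mathcal E)\le C(\sigma/\bar D)^q.\tag{13}$$

Consider $I_1$. Every fixed $L^r$ norm of $\Delta$ is at most $Ch^2$. Since $2<\beta<q$, Hölder's inequality and (13) yield

$$E[|\Delta|;\mathcal E]\le Ch^2(\sigma/\bar D)^\beta=o(\sigma^2w(D)).$$

Off $\mathcal E$ we have $w(T)=w(D)(1+O(\eta'))$. If $D\le\sigma^{3/2}/22$, then (12) shows that truncation at $h$ changes $\widetilde Y-Y$ by $o(\sigma)$ in $L^2$. Hence $E\Delta\le(-c_1+2c_0+o(1))\sigma^2$ and $E|\Delta|\le C\sigma^2$. Taking $\eta'$ small, we obtain

$$I_1\le\begin{cases}-c_1\sigma^2w(D)/2,&D\le\sigma^{3/2}/22,\\ Ch^2w(D)=o(\sigma^4/D^2),&D>\sigma^{3/2}/22.\end{cases}\tag{14}$$

If $D<2h$, then $I_2=O(\sigma^3/h)=o(\sigma^2)$, and (14) gives $I_1+I_2<0$.

Let $D\ge2h$. By (13), $Eg(T)^2\le5/D^2$. Put $f(\xi)=1/\max(\widehat D_1,D/2)$. Off $\mathcal E$,

$$g(T)=f(\xi)-UD^{-2}(1+O(\eta')).$$

On $\mathcal E$ we have $|g(T)-f(\xi)+UD^{-2}|\le2/h+|U|D^{-2}$. By (13), the expectation over $\mathcal E$ of $|F|$ times this bound is at most

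$$C(\sigma/h)(\sigma/D)^\beta+o(\sigma^2/D^2)=o(\sigma^2/D^2).$$

By Lemma 4(i), $f$ has Lipschitz constant at most $4p/D^2$. So $|E[Ff(\xi)]|\le C/D^2$ by Lemma 5. Finally,

$$-E[FU]\ge\sigma^2-\sigma\|\widehat N_1\|_2\ge c_1\sigma^2/2.$$

For small $\eta'$ these estimates give $E[Fg(T)]\ge c_1\sigma^2/(3D^2)$. Since $c_0=c_1/10$,

$$I_2\le-c_0c_1\sigma^4/(6D^2).$$

With (14), this proves $I_1+I_2<0$ for $D\ge2h$ as well. ∎

## A Two bounds from zonal polynomials

Let $\mu$ range over partitions with at most $p$ parts. Let $C_\mu$ be the zonal polynomial, and put

$$(a)_\mu=\prod_i(a-(i-1)/2)_{\mu_i},\qquad Z_\mu=\Big\{\frac{(p/2)_\mu}{|\mu|!\,C_\mu(I)}\Big\}^{1/2}C_\mu.$$

For Haar distributed $O$ and small symmetric $A,B$, Section 7.3 of Muirhead (1982) gives

$$E\operatorname{etr}(AOBO')=\sum_\mu\frac{Z_\mu(A)Z_\mu(B)}{(p/2)_\mu},\qquad E|I-AOBO'|^{-n/2}=\sum_\mu\frac{(n/2)_\mu}{(p/2)_\mu}Z_\mu(A)Z_\mu(B).$$

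The $Z_\mu$ are the restrictions to $p$ variables of the orthonormal Jack functions of parameter 2. In that inner product the $j$th power sum has squared norm $2j$ (Macdonald (1995), VI.10 and VII.2). Therefore

$$\operatorname{tr}A^j=\sum_{|\mu|=j}c_\mu Z_\mu(A),\qquad\sum_{|\mu|=j}c_\mu^2\le2j.$$

First consider $U_j(I)$ from Lemma 3. The matrices $H_i$ have identity covariance for the inner product $\frac12\operatorname{tr}AB$. Hence $n(n-1)\cdots(n-j+1)EU_j(I)^2$ is $j!$ times the squared norm of the symmetric tensor representing $\operatorname{tr}A^j$. This is the squared norm of that polynomial in the Hilbert space with reproducing kernel $\operatorname{etr}(AB/2)$. By the first expansion, the $Z_\mu$ are orthogonal there, with squared norms $2^j(p/2)_\mu\le(p+2j)^j$. Thus

$$EU_j(I)^2\le2j\Big(\frac{p+2j}{n-j}\Big)^j.\tag{15}$$

Next let $n\ge p$. Expand the orthogonally averaged likelihood ratio of $\Sigma=I+A$ to $\Sigma=I$ as $\sum_\mu Z_\mu(A)\ell_\mu$. By the second expansion the $\ell_\mu$ are orthogonal, with squared norms $(n/2)_\mu/(p/2)_\mu\ge1$.

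Each $\ell_\mu$ is a symmetric polynomial of degree at most $|\mu|$ in the eigenvalues of $V$. By counting dimensions they span all such polynomials, so they are complete among square integrable functions of the eigenvalues. A polynomial in $G$ of degree less than $2|\mu|$ has expectation of degree less than $|\mu|$ in $A$, and is therefore orthogonal to $\ell_\mu$. So $\ell_\mu$ has pure Hermite degree $2|\mu|$.

Unbiasedness of $Y$ means that $\sum_\mu Z_\mu(A)\langle F,\ell_\mu\rangle=\log|I+A|$. Hence $\langle F,\ell_\mu\rangle=\pm c_\mu/|\mu|$, and

$$\sum_{|\boldsymbol m|=j}\|F_{\boldsymbol m}\|_2^2=\sum_{|\mu|=j}\frac{c_\mu^2}{j^2}\,\frac{(p/2)_\mu}{(n/2)_\mu}\le\frac2j.\tag{16}$$

## B The extrapolation operator on $L^q$

Here we show that the operator $\mathcal M$ of Lemma 6 has norm on $L^q$ bounded in terms of $a$ and $q$ alone. The argument follows the holomorphic functional calculus of Cowling et al. (1996).

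For $q\ge2$, the Ornstein–Uhlenbeck semigroup is a contraction on complex $L^q$ at complex times $s$ with $|\arg s|<\pi/q$. This is the interpolation result of Stein (1970), Chapter III, Section 2. Since $|\arg\log(1+z)|\le|\arg z|$ in the right half-plane, $\mathcal T_z$ is a contraction for $|\arg z|<\pi/q$.

Put $\phi_0=\pi/(4a)$, and choose $\phi$ with $\pi/2-\phi_0<\phi<\pi/q$. It suffices to write

$$1-\varphi_a(x)=\int e^{-zx}\Lambda'(dz),\qquad x>0,\tag{17}$$

with a complex measure $\Lambda'$ on $|\arg z|\le\phi$ of total variation at most $C$. Indeed, $\mathcal M$ and $\int\mathcal T_{\epsilon z}\Lambda'(dz)$ then have the same Hermite multipliers.

For $|\arg\zeta|\le\phi_0$, the number $y=(1+\zeta)^{-a}$ satisfies $|y|\le1$ and $|\arg y|\le\pi/4$. Hence $|1-y|\le e^{-|y|/5}$, and

$$|1-\varphi_a(\zeta)|\le k|\zeta|^{-a},\qquad|\varphi_a(\zeta)|\le\frac{C|1-y|}{k|y|}=\frac Ck|(1+\zeta)^a-1|.$$

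Let $x_0=k^{1/a}$ and $f(\zeta)=1-\varphi_a(\zeta)-(1+\zeta/x_0)^{-1}$. Use the first bound for $|\zeta|\ge x_0$ and the second for $|\zeta|\le x_0$. This gives $\int|f(\zeta)|\,|d\zeta|/|\zeta|\le C$ on the rays $\arg\zeta=\pm\phi_0$.

Express $f(x)$ by Cauchy's formula on these rays, and substitute$$\frac1{x-\zeta}=\int_{\arg z=\pm\phi}e^{-zx}e^{z\zeta}\,dz.$$

Since $\pi/2<\phi+\phi_0<\pi$, we have $\int|e^{z\zeta}|\,|dz|\le C/|\zeta|$. Thus $f$ has a representation of the form (17) with total variation at most $C$. The remaining term $(1+x/x_0)^{-1}$ is the Laplace transform of an exponential law. This proves (17).
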